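\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}

\title{\LARGE \bf On the Time to Swarm Consensus Under\\ Noisy Control and Probabilistic Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast a swarm can gather when its motion is noisy and its short-range links may fail. The $N\le L^{d-1}$ agents start uniformly on a $d$-dimensional torus of side $L$ and measure only relative positions across links. For $d\ge3$ and $N\le c_0L^{d-2}$, every controller needs time $\exp(\Omega(\min\{N,\log L\}\log L))$, even a central one with unlimited memory and speed. For small noise, a local averaging rule scheduled by degree and a clock matches this bound, while for $N\ge C_0L^{d-2}$ a central controller gathers in polynomial time. The optimal time thus falls from $\exp(\Theta(\log^2L))$ to polynomial within a constant factor of $N=L^{d-2}$. In the plane, agents with memory, a clock, a compass and a leader gather in polynomial time under small noise. Bounded-speed controllers whose isolated agents walk at random, including plain noisy averaging, need superpolynomial time there when $N\to\infty$ and $N\le L^{1/3}$.
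\end{abstract}

\section{Introduction}
Gathering is the most basic form of agreement in a swarm of mobile robots. The classical algorithms for limited visibility, such as that of Ando \emph{et al.} \cite{Ando}, start from a connected graph and take care to keep it connected; see the survey \cite{Barel}. Random link failures have been studied by Hatano and Mesbahi \cite{Hatano} and, together with noise, by Kar and Moura \cite{Kar}. In their networks the law of the links does not depend on the states, so a failed link can always be tried again.

Fricke, Rogers, and Garg \cite{FRG} proposed to dispense with initial connectivity by adding noise to local averaging in a bounded arena. Clusters wander until they meet, and a gathered swarm stays gathered. Their averaging law is that of Hegselmann and Krause \cite{HK}, for which noise-induced consensus was established by Su, Chen, and Hong \cite{SCH}. Su, Jiang, Yu, and Chen \cite{SJYC} recently showed that the expected consensus time is finite in bounded domains of every dimension, and that consensus may never occur in $\mathbb{R}^d$ for $d\ge3$. These results assume reliable links.

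The authors of \cite{FRG} also point out that real links are not reliable. They suggest a link probability that decays with distance up to a cutoff, and they propose to tune the control by each agent's degree. This part of their work is supported by simulation. It raises the question of what any controller can achieve when noise and link failures act together. The combination is dangerous because an agent that misses a few links in a row may drift out of range, after which it cannot simply try again.

We study this question for $2\le N\le L^{d-1}$ agents placed uniformly on a large torus of side $L$. Let $\tau$ be the gathering time, and let $\tau^*$ be the infimum of $\E\tau$ over all controllers in the model of Section II. For $d\ge3$ and sufficiently small noise, Theorems 1--3 give
\begin{align}
\log\tau^*&=\Theta(\min\{N,\log L\}\log L), & N&\le c_0L^{d-2},\label{eq:main}\\
\tau^*&\le L^{d+4}, & N&\ge C_0L^{d-2}.\label{eq:main2}
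\end{align}
The lower bound in (\ref{eq:main}) does not need small noise. It holds for every fixed positive failure probability, although with reliable links and small noise polynomial time is easy. The upper bound in (\ref{eq:main}) is attained by anonymous agents that average only when their degree is large, and restart on a common clock. The controller in (\ref{eq:main2}) is central.

The plane behaves differently. Under small noise, agents with memory, a clock, a compass and a leader gather in polynomial time (Theorem 4). The law of \cite{FRG}, with or without their degree-dependent noise, needs superpolynomial time when $N\to\infty$ and $N\le L^{1/3}$ (Theorem 5).

The picture behind (\ref{eq:main}), that of a critical nucleus, comes from the theory of metastability \cite{Penrose}. Our bookkeeping is inspired by Lanford's collision trees \cite{Lanford}. The main difficulty is that the bounds must hold against a controller that reacts to everything it sees. The estimation step behind (\ref{eq:main2}) is a form of group synchronization \cite{Singer}. Comparison of a dilute interacting gas with free walks, used for Theorem 5, appears in \cite{Gaud}.

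\section{Graph Representation}
Let $D=(\mathbb{R}/L\mathbb{Z})^d$ with $d\ge2$ and volume $V=L^d$. The vision radius is $1$. The initial positions $x_i(0)$ are independent and uniform on $D$, and $2\le N\le L^{d-1}$ throughout. We use a torus because walls are landmarks: agents with a compass could simply drive into a corner.

At time $t$, agents $i$ and $k$ are \emph{linked} if $U_{ik}^t<p(\|x_i(t)-x_k(t)\|)$. The \emph{link variables} $U_{ik}^t=U_{ki}^t$ are independent and uniform on $[0,1]$. We assume that $p(r)\ge p_0>0$ for $r<1$, that $p(r)=0$ for $r\ge1$, and that
\begin{equation}\label{eq:loss}
\int_{\mathbb{R}^d}\gamma(y)\,dy<\infty,\qquad \gamma(y)=-\log(1-p(\|y\|)).
\end{equation}
This covers any constant link probability in $(0,1)$, and the function $e^{-r/\rho}$ of \cite{FRG} cut off at $1$. The set $\N_i(t)$ consists of $i$ and the agents linked to it. Agent $i$ is \emph{isolated} if $\N_i(t)=\{i\}$; otherwise $t$ is a \emph{link time} of $i$.

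The agents move by
\begin{equation}\label{eq:dyn}
x_i(t+1)=x_i(t)+u_i(t)+b_i(t)\,\omega_i^t .
\end{equation}
The noise vectors $\omega_i^t$ are i.i.d., with mean zero, a bounded density, and $\|\omega_i^t\|\le\sigma\le1$. The gain $b_i(t)$ lies in $[1,B]$ for a fixed $B$, and equals $1$ when $i$ is isolated. All controllers that we construct use $b_i\equiv1$.

A \emph{controller} is any measurable rule that chooses all $u_i(t)$ and $b_i(t)$ from the links up to time $t$, the displacements $x_k-x_i$ across those links, and independent randomness. It may know $N$ and $L$. It may therefore use identities, a clock, a compass, memory and global communication, but it does not see absolute positions or the noise. The law of \cite{FRG} is
\begin{equation}\label{eq:avg}
u_i(t)=|\N_i(t)|^{-1}\sum_{k\in\N_i(t)}(x_k(t)-x_i(t)),
\end{equation}
with $b_i$ constant or increasing in the degree. The gathering time is
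$$\tau=\min\{t:\max_{i,k}\|x_i(t)-x_k(t)\|<1\}.$$

We write $\F_t$ for the history of positions, links and controls up to time $t$. We often compare the system with one that uses the same random variables but in which certain links are \emph{hidden}, that is, treated as absent. The two agree until a hidden link first occurs.

Positive constants $c,C$ depend only on $d$, $p$, $B$ and the noise law, and $C_d$ depends only on $d$. We always take $L$ large in terms of these data. ``Small noise'' means $\sigma\le\sigma_0(d,p_0)$.

\begin{lemma}\label{lem:heat}
Let $f_n$ be the density on $D$ of a sum of $n$ noise vectors. There is an integer $T$ with $L^2\le T\le CL^2$ such that $f_n\le Cn^{-d/2}$ for $1\le n\le T$, and $\frac1{2V}\le f_T\le\frac2V$.
\end{lemma}
\begin{proof}
The characteristic function of the noise satisfies $|\phi(\xi)|\le\exp(-c\min\{\|\xi\|^2,1\})$. Parseval's identity gives $\sum_\xi|\phi(\xi)|^2\le CV$, where $\xi$ ranges over $(2\pi/L)\mathbb{Z}^d$. Hence, for $n\ge2$,
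$$|f_n-V^{-1}|\le V^{-1}\sum_{0<\|\xi\|\le1}e^{-cn\|\xi\|^2}+Ce^{-cn}.$$
Both claims follow when $T$ is a large multiple of $L^2$.
\end{proof}

\section{Proof of the Nucleation Barrier}
In this section $d\ge3$ and the controller is arbitrary. With reliable links and small noise, averaging keeps a gathered group together forever \cite{FRG}. Here no controller can do so.

\begin{prop}\label{prop:escape}
Let $t$ be a stopping time, and let $A$ be an $\F_t$-measurable set of at most $j$ agents other than $i$. With conditional probability at least $e^{-Cj}$, either $i$ is isolated throughout $(t,t+T]$, or at its next link time it is linked to no member of $A$.
\end{prop}
\begin{proof}
Hide all links of $i$ after time $t$. In this system, the controls and the other agents' paths do not depend on $\omega_i^t,\omega_i^{t+1},\dots$. By Lemma~\ref{lem:heat}, $x_i(t+n)-x_k(t+n)$ has conditional density at most $Cn^{-d/2}$. So by (\ref{eq:loss}),
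$$Y=\sum_{n=1}^T\sum_{k\in A}\gamma(x_i(t+n)-x_k(t+n))$$
has conditional mean at most $Cj$. The probability that no hidden link joins $i$ to $A$ during $(t,t+T]$ is $\E[e^{-Y}\mid\F_t]$, which is at least $e^{-Cj}$ by Jensen's inequality. The true system agrees with this one up to the next link of $i$.
\end{proof}

We now organize the links into clusters in space and time. Set
$$j=\min\{N-1,\lfloor c_1\log L\rfloor\},\qquad J=\lceil j\log L\rceil,$$
$$s=\lceil L^{3/2}\rceil,\qquad M=\lceil L^{1/10}\rceil,\qquad \Lambda=Ms,$$
where $c_1$ is small enough that the probability in Proposition~\ref{prop:escape} is at least $L^{-1/20}$. Note that $3\Lambda/T\le L^{-1/3}$.

A \emph{slot} is a time together with a pair of agents. Reveal the slots one by one, ordered by time and then by a fixed order of the pairs. The following notions refer to the links revealed so far.

Divide time into \emph{blocks} $[nT,(n+1)T)$. A \emph{cell} is an agent together with a block. A \emph{life} is a maximal run of consecutive cells of one agent, each containing a link. Links join lives, and the resulting components are \emph{clusters}. A \emph{burst} of an agent is a maximal sequence of its link times with consecutive gaps at most $s$. Each burst lies within one life.

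A link is a \emph{merger} if the two lives it joins were not connected by earlier links. In particular, the first link of a life is a merger. A link is a \emph{recovery} if it is not a merger but is the first link of a burst of one of its endpoints. We fix such an endpoint and call it the recovered agent. Mergers and recoveries are the \emph{marked} links.

Every burst begins with a marked link. A cluster with $e$ mergers and $r$ recoveries therefore has $e+1$ lives and at most $2(e+r)$ bursts. Call it \emph{regular} if each of its bursts has at most $M+1$ link times. Each burst then lasts at most $\Lambda<T$ steps, so the cluster has at most $4(e+r)$ cells.

\begin{lemma}\label{lem:cluster}
There is $c_0>0$ such that the following holds if $N\le c_0L^{d-2}$ and $e+r\le2J$. Consider the event that, at some slot up to time $t$, there is a regular cluster with $e$ mergers and $r$ recoveries, and at least $a$ of its mergers lie in one time window of length $2\Lambda$. Its probability is at most
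$$(t+1)\,L^{d+2}\,4^{-e}L^{-r/5}L^{-a/3}.$$
\end{lemma}
\begin{proof}
Consider the cluster just after its last marked link. Its \emph{witness} is the list of its cells, the slots of its mergers, and the slots and recovered agents of its recoveries. We first bound the probability of a fixed witness.

\emph{Hiding links.} Call a cell \emph{silent} if it comes immediately before or after a life of the witness. Hide the following links:
\begin{itemize}
\item all links in silent cells;
\item all links in a life of the witness, except its listed mergers and links to lives already connected to it by earlier listed mergers;
\item for each recovery at time $t'$, all links of the recovered agent from time $t'-s$ until just before the slot of that recovery.
\end{itemize}
If the witness is realized, none of these links occurs up to its last slot. So it suffices to bound the probability that all listed marked links occur in the new system.

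\emph{Resampling.} The $T$ noise vectors of a silent cell matter only through their sum, which affects nothing before the next block begins. This sum has density at most $2/V$. We may therefore replace the agent's position at the start of the next block by an independent uniform point, at the cost of a factor $2$ in any probability. There are at most $2(e+1)$ silent cells, so the total cost is at most $4^{e+1}$. After this change, each life $\alpha$ starts its first block at an independent uniform point $y_\alpha$. For a life in the first block, $y_\alpha$ is the initial position.

\emph{The marked links.} Take the listed slots in order, and let $H$ be the event that all earlier listed links occur.

Suppose the present slot is a merger. Let $\mathcal{P}$ be the set of lives connected to one of its endpoints by earlier listed mergers. Add a common vector $z$ to $y_\alpha$ for every $\alpha\in\mathcal{P}$. Before this slot, lives in $\mathcal{P}$ can link only with each other. By induction over slots, the shift changes no observation and no control. It translates the agents during the lives in $\mathcal{P}$ and the silent cells that follow them, and resampling prevents any further effect. Thus $H$ is invariant, while the displacement at the present slot is shifted by $z$. The shift preserves the law of the $y_\alpha$, so this displacement is uniform given $H$. The link has conditional probability at most $C/V$.

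Suppose the slot is a recovery of agent $k$ at time $t'$. The vectors $\omega_k^{t'-s},\dots,\omega_k^{t'-1}$ belong to a life, so they were not resampled. They affect neither $H$, nor the controls before time $t'$, nor the partner's position at time $t'$. By Lemma~\ref{lem:heat}, the link has conditional probability at most $Cs^{-d/2}\le CL^{-9/4}$.

The witness therefore has probability at most
\begin{equation}\label{eq:witness}
4^{e+1}(C/V)^e(CL^{-9/4})^r.
\end{equation}

\emph{Counting.} The cells form a tree. Its edges are the mergers and the pairs of consecutive cells within a life. Root the tree, record whether each edge is a merger, a step forward or a step backward, and flag $a$ mergers in the window. As there are at most $4(e+r)$ cells, this gives at most $C^{e+r}$ shapes.

The root has at most $N(t+1)$ choices, and the window then has at most $CJT\le L^3$. Each merger requires a new agent and a time in a known block. This gives at most $NT$ choices, or $3N\Lambda$ if it is flagged. Each recovery requires two cells and a time, giving at most $CJ^2T$ choices. Multiplying by (\ref{eq:witness}) yields the bound
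$$4NL^3(t+1)\Big(\frac{CNT}{V}\Big)^e\Big(\frac{CJ^2T}{L^{9/4}}\Big)^r\Big(\frac{3\Lambda}{T}\Big)^a.$$
For small $c_0$ the first ratio is at most $1/4$. The second is at most $L^{-1/5}$, because $J\le C\log^2L$.
\end{proof}

\begin{thm}\label{thm:lower}
Let $d\ge3$ and $2\le N\le c_0L^{d-2}$. For every controller and every $t\ge0$,
$$P(\tau\le t)\le(t+1)\,L^{-c\min\{N,\log L\}}.$$
In particular, $\E\tau\ge\frac14L^{c\min\{N,\log L\}}$.
\end{thm}
\begin{proof}
Let $\theta$ be the first slot at which one of the following holds:
\begin{itemize}
\item[(a)] a burst has $M+1$ link times;
\item[(b)] a cluster has at least $J$ marked links;
\item[(c)] an agent has been linked to $j$ distinct agents within a time interval of length $\Lambda$.
\end{itemize}
At $\theta$ every cluster is regular. Every cluster also has at most $2J$ marked links, since one link joins at most two clusters. We bound the probability of each case at a slot $\theta$ up to time $t$.

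In case (a), fix the agent and the first time of the burst. Through its first $M$ link times the burst has fewer than $j$ partners, since (c) has not occurred. At each of these times, apply Proposition~\ref{prop:escape} to the set of partners so far. With conditional probability at least $L^{-1/20}$, the burst ends or gains a partner at its next link time. Case (a) requires fewer than $j$ such successes in the first $M-1$ attempts. By Chernoff's bound, its probability is at most $N(t+1)\exp(-cL^{1/20})$.

In case (b), summing Lemma~\ref{lem:cluster} over $e+r\ge J$ gives at most $C(t+1)L^{d+2}2^{-J}$, and $2^{-J}\le L^{-j/2}$.

In case (c), the $j$ links lie in one cluster, because $\Lambda<T$. They belong to bursts of $j$ distinct partners, all of which began within a window of length $2\Lambda$. A link begins at most two bursts, so this window contains at least $j/2$ marked links of the cluster. Either the cluster has at least $j/4$ recoveries, or the window has at least $j/4$ mergers. Summing Lemma~\ref{lem:cluster} gives at most $C(t+1)L^{d+2-j/20}$.

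Thus $\theta$ occurs by time $t$ with probability at most $(t+1)L^{d+3-j/20}$. At time $\tau$, agent $1$ is linked to $j$ others with conditional probability at least $p_0^j$, and then (c) holds. Hence
$$P(\tau\le t)\le p_0^{-j}(t+1)L^{d+3-j/20}.$$
This proves the theorem when $j\ge40(d+3)$.

Otherwise $N$ is bounded. With all links hidden, the positions at each time are independent and uniform. So the probability that any two agents come within range by time $t$ is at most $CN^2(t+1)/V$, which suffices.
\end{proof}

\subsection{Discussion}
Informally, a group of $k$ agents loses a member within $e^{O(k)}$ steps, while it waits a polynomial time for a recruit. It becomes stable only at size of order $\log L$, and each member up to that size costs a power of $L$.

Link failures are essential. Suppose that $p\equiv1$ on $[0,1)$ and $\sigma<1/2$. Let each agent use $u_i=0$ until it sees agent $1$, and $u_i=x_1-x_i$ from then on. No follower is ever lost, and Lemma~\ref{lem:heat} gives $\E\tau\le CTV\log(2N)$.

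\section{Degree-Dependent Control}
We next match Theorem~\ref{thm:lower}, following the suggestion in \cite{FRG} that the degree should decide between averaging and random motion. Let $d\ge2$ and set
$$\eta=p_0^2/2,\qquad m=\lceil K\log L\rceil,\qquad T'=\lceil L^{d+3}\rceil,$$
where $K$ is a large constant. Let the $\Psi_i^t$ be i.i.d. and uniform in the unit ball. Under the \emph{threshold rule}, an agent with $|\N_i(t)|\ge\eta m$ is \emph{engaged} and uses (\ref{eq:avg}). Every other agent uses $u_i(t)=\Psi_i^t$.

\begin{lemma}\label{lem:absorb}
Let $\sigma\le\eta/32$ and $m\le N\le L^{d-1}$. Suppose agents $1,\dots,m$ start in a given set of diameter at most $1/8$, and the others start independently with densities at most $2/V$. Under the threshold rule, with probability $1-o(1)$, the first $m$ agents have diameter at most $1/8$ at all times up to $T'$, and all $N$ agents do at time $T'$.
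\end{lemma}
\begin{proof}
Define the \emph{core} by $A_0=\{1,\dots,m\}$ and
$$A_{t+1}=\{i:\|x_i(t)-x_1(t)\|\le1/2\}.$$
For $i>m$, let $W_i$ be the walk from $x_i(0)$ with steps $\Psi_i^t+\omega_i^t$. Put $g=2d+5$. Call time $t$ \emph{bad} in either of two cases:
\begin{itemize}
\item some ball of radius $3$ contains $g$ of the points $W_i(t)$;
\item $A_t$ has at least $m$ members and diameter at most $1/8$ at time $t$, but some two agents of $A_{t+1}$ have fewer than $\eta|A_t|$ common neighbors in $A_t$.
\end{itemize}
The first case has probability at most $N(CN/V)^{g-1}\le CL^{-d-5}$. In the second, each other member of $A_t$ is a common neighbor independently with probability at least $2\eta$, so the probability is at most $N^2e^{-cm}$. For large $K$, with probability $1-o(1)$ no time up to $T'$ is bad.

We claim that, until a bad time, the core is nondecreasing, has diameter at most $1/8$, and contains at time $t+2$ every agent engaged at time $t$. Assume this up to time $t$. An agent outside $A_t$ was not engaged before time $t-1$, so it is within distance $2$ of $W_i(t)$. Every unit ball thus contains fewer than $g$ agents outside $A_t$.

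It follows that the target $x_i+u_i$ of an engaged agent is within $\delta=2g/(\eta m)=o(1)$ of the mean of its neighbors in $A_t$. All agents of $A_{t+1}\supseteq A_t$ are engaged. For any two of them, these means share weight at least $\eta$, so they differ by at most $(1-\eta)/8$. The new core therefore has diameter at most
$$(1-\eta)/8+2\delta+2\sigma\le1/8.$$
Any other engaged agent lands within $1/8+2\delta+2\sigma<1/2$ of $x_1(t+1)$, and so belongs to $A_{t+2}$. This proves the claim. Note also that agent $1$ moves at most $1/6$ per step.

It remains to show that everyone joins. Fix $i$ and $t$, and compare with the system in which the links of $i$ are hidden from time $t$ on. Suppose no bad time has occurred and $\|x_i-x_1\|>3$. Then neither $i$ nor any neighbor of $i$ has a neighbor in the core, so none of them is engaged in either system. The positions in the two systems therefore agree for as long as this lasts. By Lemma~\ref{lem:heat}, with conditional probability at least $c/V$, within $T$ steps either a bad time occurs or $\|x_i-x_1\|\le3$.

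From then on, as long as $i$ is not engaged, its random step has probability at least $c$ of reducing its distance $r$ from agent $1$ to at most $\max\{r-1,0\}+0.3$. Four such steps bring it within $1/2$. So in each period of $T+6$ steps, with conditional probability at least $c/V$, agent $i$ joins the core or a bad time occurs. There are at least $cL^{d+1}$ periods, and $N(1-c/V)^{cL^{d+1}}=o(1)$.
\end{proof}

\begin{thm}\label{thm:upper}
Let $d\ge2$, $2\le N\le L^{d-1}$ and $\sigma\le\eta/32$. Let the agents alternate $T$ steps of $u_i=\Psi_i^t$ with $T'$ steps of the threshold rule. From every initial configuration,
$$\E\tau\le L^{C\min\{N,\log L\}}.$$
\end{thm}
\begin{proof}
After the first $T$ steps of a cycle, the positions are conditionally independent with densities between $1/(2V)$ and $2/V$. With probability at least $(c/V)^{\min\{N,m\}}$, the first $\min\{N,m\}$ agents lie in a fixed ball of radius $1/16$. If $N\le m$, the swarm has gathered. Otherwise Lemma~\ref{lem:absorb} applies. Hence $\E\tau\le2(T+T')(CV)^{\min\{N,m\}}$.
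\end{proof}

This controller needs the value of $L$ and a common clock. It uses no identities, compass or messages, and $\|u_i\|\le1$. Together, Theorems~\ref{thm:lower} and~\ref{thm:upper} prove (\ref{eq:main}).

\section{Large Swarms}
When $NL^2/V$ is large, an agent meets many others before the noise erases its knowledge of where it has been. The swarm can then contract as a whole, without waiting for a nucleus.

Give agent $i$ a \emph{register} $z_i\in\mathbb{R}^d$, to which its control is added at each step. Call $h_i=x_i-z_i\in D$ its \emph{home}. Homes move only by noise, and a link reveals $h_i-h_k$. Adding a correction $v$ to $z_i$ moves the home by $-v$. The aim is to bring the homes together and then drive the registers to zero.

Both controllers below repeat a cycle that begins with all registers set to zero. A cycle consists of \emph{rounds}, at scales $\ell\ge1/4$ that halve each time. Corrections use shortest representatives modulo $L$, and are skipped if longer than $5\ell$. An agent is \emph{calm} in a round if the partial sums of its noise in that round stay below $\ell/100$.

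A round consists of \emph{trials}, in which each agent is a \emph{mover} or a \emph{sitter}. Each mover picks a uniform point $a_i\in[0,\ell]^d$, and each sitter picks a uniform point $a_k\in[-10\ell,10\ell]^d$. All agents drive their registers to these points and wait for a common starting time. For the next $\lceil\ell\rceil$ steps, movers use the first unit vector $e_1$ as control and sitters use $0$. Registers stay of size $C_d\ell$, so a trial takes at most $C_d\ell$ steps with $\|u_i\|\le1$.

\begin{lemma}\label{lem:trial}
Let $\sigma\le1/4$, and condition on the noise. Consider calm agents whose homes lie in a ball of radius $5\ell/4$ when a trial begins.
\begin{itemize}
\item[(i)] Given the point of a mover, each sitter is linked to it during the trial with probability at least $c\ell^{1-d}$, independently of the other sitters.
\item[(ii)] Given $n$ movers and $n$ sitters, the probability that no link joins the two sets is at most
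$$ne^{-n/8}+\exp(-cn\min\{1,n\ell^{1-d}\}).$$
\end{itemize}
\end{lemma}
\begin{proof}
Lift the homes to $\mathbb{R}^d$ so that their differences stay below $3\ell$. Let $S_{ik}$ be the union, over the steps $q=0,\dots,\lceil\ell\rceil-1$ of the run, of the open balls of radius $1/4$ about $qe_1+h_i-h_k$. These balls are disjoint, since their centers advance by at least $1-2\sigma$ per step. So $|S_{ik}|\ge c\ell$. The set $a_i+S_{ik}$ lies in the sitters' cube, and if it contains $a_k$, a link occurs with probability at least $p_0$. This proves (i).

For (ii), fix a sitter $k$ and reveal the points $a_i$ one at a time. While the union of the sets $a_i+S_{ik}$ has volume at most $\ell^d/4$, the next set has on average at most a quarter of its volume inside that union. It then adds volume $c\ell$ with probability at least $1/2$. Except with probability $e^{-n/8}$, the final union has volume at least $c\min\{\ell^d,n\ell\}$. Take a union bound over $k$, and then use the independence of the sitters.
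\end{proof}

\begin{thm}\label{thm:large}
Let $d\ge3$ and let the noise be small. There is $C_0$ such that, for $C_0L^{d-2}\le N\le L^{d-1}$, a central controller with $\|u_i\|\le1$ achieves $\E\tau\le L^{d+4}$ from every initial configuration.
\end{thm}
\begin{proof}
Round $r=0,1,\dots$ has scale $\ell=dL2^{-r}$, and rounds continue while $\ell\ge\log^5L$. Put $\beta=\beta_0/(r+1)^2$, where $\beta_0$ is small in terms of $d$. The round has $\lfloor\beta\ell\rfloor$ trials, with roles chosen by fair coins.

Suppose that at the start of the round, the homes of a set $G$ of at least $0.9N$ agents lie in a ball of radius $\ell$. We show that at its end, except with probability $e^{-c\sqrt L}$, all but $4\beta N$ of them lie in a ball of radius $\ell/2$. The hypothesis is trivial for $r=0$, and the losses sum to less than $0.1N$.

\emph{Links.} The round lasts at most $C_d\beta\ell^2$ steps. By Kolmogorov's inequality, for small $\sigma$ each agent fails to be calm with probability at most $\beta/2$. Since $\beta N\ge\sqrt L$, we may assume that at most $\beta N$ agents are not calm. Condition on the noise, and put $w=\lceil\beta N\rceil$.

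Fix two disjoint sets of $w$ calm agents in $G$. In a trial, except with probability $2e^{-w/8}$, the first has at least $w/4$ movers and the second at least $w/4$ sitters. Put $\lambda=w\min\{1,w\ell^{1-d}\}$, so that $L^{-d}\le\lambda\le w$. By Lemma~\ref{lem:trial}(ii), the trial fails to link the sets with probability at most $e^{-c\lambda}+Cwe^{-cw}\le e^{-c'\lambda}$. All trials fail with probability at most
$$\exp\big(-cN\min\{\beta^2\ell,\ \beta^3N\ell^{2-d}\}\big)\le e^{-2N}.$$
Here we used $\beta^2\ell\ge c\log L$ and $\beta^3N\ell^{2-d}\ge cC_02^r/(r+1)^6$, with $C_0$ large. There are at most $3^N$ pairs of sets, so we may assume that every such pair is linked.

\emph{Estimation.} The controller chooses a set $S$ of at least $(1-\beta)N$ agents and points $\hat h_i\in D$ for $i\in S$. It requires each difference $h_i-h_k$ revealed within $S$ during the round to be within $\ell/40$ of $\hat h_i-\hat h_k$. The starting homes of the calm agents, rounded to a fine grid, show that a choice exists.

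Let $X$ be the set of calm agents in $S\cap G$. For $i\in X$, let $\varepsilon_i$ be its starting home minus $\hat h_i$. Linked members of $X$ satisfy $\|\varepsilon_i-\varepsilon_k\|\le\ell/20$. Partition $D$ into pieces of diameter at most $\ell/10$, colored with $C_d$ colors so that distinct pieces of one color are more than $\ell/20$ apart. For small $\beta_0$, some color holds at least $3w$ of the $\varepsilon_i$.

Some single piece must then hold at least $w$ of them. Otherwise that color could be split into two families of pieces, each holding at least $w$, with no link between them. For the same reason, fewer than $w$ of the $\varepsilon_i$ are farther than $\ell/20$ from this piece. We obtain a set $G'\subseteq X$, with $|G'|\ge|G|-4\beta N$, whose errors lie in a ball of radius $3\ell/20$.

\emph{Correction.} The points $\hat h_i$ with $i\in G'$ lie in a ball of radius $1.15\ell$. The controller finds any ball of radius $2\ell$ containing $\hat h_i$ for more than $N/2$ agents, and translates all $\hat h_i$ so that its center is $0$. That ball contains a point from $G'$, so now $\|\hat h_i\|\le5\ell$ throughout $G'$. The controller adds $\hat h_i$ to $z_i$. The new homes of $G'$ lie in a ball of radius $3\ell/20+\ell/100<\ell/2$, as required.

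\emph{Completion.} After the last round, drive all registers to zero. At least $0.9N$ agents then lie in a ball of radius $C\log^5L$, so some set of diameter $1/16$ contains at least $\sqrt L$ agents. With probability $1-o(1)$, some agent has $m-1$ links of length at most $1/16$. Select it and these partners.

For $T$ steps the selected agents follow the threshold rule among themselves, while the others use $u_i=\Psi_i^t$. Then everyone follows the threshold rule for $T'$ steps. Apply Lemma~\ref{lem:absorb} first to the selected agents alone and then, using Lemma~\ref{lem:heat}, to the whole swarm. The cycle gathers the swarm with probability $1-o(1)$, and it lasts $O(L^{d+3})$ steps.
\end{proof}

In the plane $L^{d-2}=1$, and the same idea works without central control.

\begin{thm}\label{thm:plane}
Let $d=2$, let the noise be small, and let $2\le N\le L$. Agents that know $N$ and $L$ and have memory, a common clock and compass, a distinguished leader, and messages across links can achieve $\E\tau\le L^C$ with $\|u_i\|\le1$, from every initial configuration.
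\end{thm}
\begin{proof}
Theorem~\ref{thm:upper} covers bounded $N$, so let $N$ exceed a large constant. Use the scales $\ell=L2^{-r}\ge1/4$. A round has two phases of $\lceil\ell N^{-1/4}\rceil$ trials each.

In the first phase the leader is the only mover. An agent linked to the leader records the difference of their homes, and adds it to its register when the phase ends. These agents and the leader are now \emph{informed}. In the second phase the informed agents sit and the others move. Each mover corrects its register in the same way, using a link to an informed agent.

Suppose all homes start in a ball of radius $\ell$. The round lasts at most $C_2(\ell+\ell^2N^{-1/4})$ steps. If $\ell\le N^{1/4}$, all agents are calm because $\sigma$ is small. Otherwise, Hoeffding's maximal inequality shows that they are all calm except with probability $CN\exp(-cN^{1/4})$.

By Lemma~\ref{lem:trial}(i) and Chernoff's bound, the first phase informs at least $cN^{3/4}$ agents, except with probability $\exp(-cN^{3/4})$. Each remaining agent then misses all of them with probability at most $\exp(-cN^{1/2})$. So with probability at least $1/2$, every final home equals the leader's starting home plus at most three increments of calm noise. All homes then lie in a ball of radius $\ell/20$.

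All rounds succeed with probability at least $1/(8L)$. Driving the registers to zero then takes at most $C_2$ steps and gathers the swarm, since $\sigma$ is small. A cycle lasts $O(L^2)$ steps, so $\E\tau\le CL^3$.
\end{proof}

\section{Planar Swarms Without Memory}
Let $d=2$. Call a controller \emph{diffusive} if $\|u_i\|\le1$ always, and every isolated agent uses $u_i(t)=\Psi_i^t$. Here the $\Psi_i^t$ are i.i.d., drawn afresh at time $t$, with any law on the unit disc. Linked agents may behave arbitrarily. The law (\ref{eq:avg}) is diffusive, with $\Psi_i^t=0$, for any choice of gains. So is the controller of Theorem~\ref{thm:upper}.

The \emph{free continuation} of agent $i$ after time $t$ starts at $x_i(t+1)$ and has steps $\Psi_i+\omega_i$. Planar walks are recurrent, so Proposition~\ref{prop:escape} needs a substitute. In this section
$$j=\min\{N,\lfloor c_2(\log L)^{1/4}\rfloor\},$$
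where $c_2$ is a small constant.

\begin{lemma}\label{lem:avoid}
Let $t$ be a stopping time, and take an $\F_t$-measurable set of at most $j$ agents. With conditional probability at least $L^{-0.02}$, the link variables produce no link between their free continuations during $(t,t+L^{1.5}]$.
\end{lemma}
\begin{proof}
Condition on $\F_t$ and count time from $t$. Let $\G_k$ be generated by the continuations up to time $2^k$. Let $B_k$ be the event that two of them come within range during $(2^k,2^{k+1}]$. We need only $k$ with $2^k\le2L^{1.5}$.

Fix a pair. By Lemma~\ref{lem:heat}, given $\G_{k-1}$, it spends on average at most $C$ steps of $(2^k,2^{k+2}]$ within distance $2$. On the other hand, two independent sums of $n$ free steps are within distance $1$ with probability at least $c/n$. Indeed, half of their common law lies in $Cn$ squares of diameter $1$, and the Cauchy--Schwarz inequality applies. So after a first contact, the pair spends on average at least $ck$ of the next $2^k$ steps within distance $2$. It follows that $P(B_k\mid\G_{k-1})\le Cj^2/k$.

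Put $\epsilon=10^{-3}$, and choose $k_0\le Cj^2$ so that this bound is at most $\epsilon^2$ for $k\ge k_0$. Let $H_k$ be the event that $P(B_k\mid\G_k)\le\epsilon$. Markov's inequality gives $P(H_k^c\mid\G_{k-1})\le\epsilon$. Hence, on $H_k$,
$$P(B_k^c\cap H_{k+1}\mid\G_k)\ge1-2\epsilon.$$

Let $Y$ be the sum of $\gamma$ over all pairs and all times up to $2^{k_0}$. Then $\E Y\le Cj^2k_0\le Cj^4$. By Jensen's inequality conditional on $H_{k_0}$, the probability that $H_{k_0}$ holds and no link occurs up to time $2^{k_0}$ is at least $\frac12e^{-Cj^4}$. The required probability is therefore at least
$$\tfrac12e^{-Cj^4}(1-2\epsilon)^{2\log_2L},$$
which exceeds $L^{-0.02}$ for small $c_2$.
\end{proof}

\begin{thm}\label{thm:diffusive}
Let $d=2$ and $2\le N\le L^{1/3}$. For every diffusive controller and every $t\ge0$,
$$P(\tau\le t)\le(t+1)\,L^{-c\min\{N,(\log L)^{1/4}\}}.$$
\end{thm}
\begin{proof}
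Put $\ell=L^{0.8}$. Let $\zeta\le\tau$ be the first time at which some $j$ agents have diameter at most $\ell$. Call a probability \emph{negligible} if it is at most $\exp(-L^c)$. Join agents at distance at most $\ell/j$, and call the components \emph{groups}. Before $\zeta$, every group has fewer than $j$ members.

Speeds are bounded, so distinct groups cannot come within range in $n_1=L^{0.79}$ steps. Apply Lemma~\ref{lem:avoid} to the group of $i$ at a link time of $i$ before $\zeta$. With conditional probability at least $L^{-0.02}$, agent $i$ is isolated for the next $n_1$ steps. So, given the past, an interval of length $n_1$ contains more than $L^{0.03}$ link times of $i$ before $\zeta$ only with negligible probability.

Now take an interval of length $n_2=L^{1.5}$. Given the past, except with negligible probability, each agent has at most $CL^{0.74}$ link times in it before $\zeta$. By Hoeffding's inequality, we may also assume that all partial sums of free steps in it stay within $L^{0.76}$ of their common mean. An agent's step differs from its free step only at link times, and then by at most $C$. Relative positions thus change by at most $CL^{0.76}$, and distinct groups do not come within range in this interval before $\zeta$.

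We can therefore apply Lemma~\ref{lem:avoid} again on this longer scale. After each link time before $\zeta$, with conditional probability at least $\frac12L^{-0.02}$, the agent has no further link for $n_2$ steps or until $\zeta$. Except with negligible probability, a given interval of length $T$ then contains at most $CL^{0.53}$ link times of each agent before $\zeta$.

Fix $t'$ and put $t_0=\max\{0,t'-T\}$. Let $y_i$ be $x_i(t_0)$ plus the free steps of $i$ from $t_0$ to $t'$. If $t_0=0$, the $y_i$ are independent and uniform. Otherwise, given the positions at $t_0$, they are independent with densities at most $2/V$. If $\zeta=t'$, then apart from a negligible event $\|x_i(t')-y_i\|\le\ell$ for all $i$, so some $j$ of the $y_i$ have diameter at most $3\ell$. Hence
$$P(\zeta=t')\le\binom Nj(CL^{-0.4})^{j-1}+e^{-L^c}\le L^{-cj}.$$
The last inequality is immediate if $j=N$. Otherwise it follows from $N\le L^{1/3}$, since $j$ is then large. Summing over $t'\le t$ completes the proof.
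\end{proof}

\section{Conclusion}
Unreliable links change the order of the time needed to gather a sparse swarm on a torus. For $d\ge3$ and small noise, the optimal expected time is $\exp(\Theta(\log^2L))$ when $\log L\le N\le c_0L^{d-2}$, and polynomial when $C_0L^{d-2}\le N\le L^{d-1}$. In the first range, no controller improves on degree-scheduled averaging with restarts by more than a constant factor in the exponent.

In the plane, with small noise and $\log L\le N\le L^{1/3}$, agents equipped as in Theorem~\ref{thm:plane} gather in polynomial time. The best diffusive controller needs an expected time between $\exp(c(\log L)^{5/4})$ and $\exp(C\log^2L)$, and we have not closed this gap. We also have not determined the constants in (\ref{eq:main}), or whether the plain law (\ref{eq:avg}) attains that bound without a threshold or restarts.

\end{document}
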